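# Constant-Factor Approximations for All Percentiles and Monotone Norms of Latency with Identical Capacitated Vehicles at Multiple Depots

Claude

*Autonomous unpublished manuscript*

**Abstract** In the *multiple-depot capacitated $k$-travelling repairmen problem* (MD-C$k$TRP), $k$ identical vehicles deliver unsplittable demands in a metric space, and each vehicle reloads only at its own depot. Martin and Salavatipour approximated the average latency of the clients within a constant factor. We show that the whole latency vector can be controlled.

We compute, in polynomial time, one schedule whose $m$-th smallest latency is within a constant factor of the best possible for every $m$ at once. It therefore approximates every percentile, every monotone symmetric norm and the makespan simultaneously. We also give a constant-factor approximation for any monotone norm given by a value oracle, symmetric or not. To our knowledge, only an $O(\log n)$ ratio was available before, even for the makespan. Both results follow from a rounding theorem: fractional routes can be replaced by integral routes, longer by a constant factor, that serve *every* client with constant fractional coverage. Our constants are large, of the order of $10^6$.

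**Keywords** approximation · $k$-travelling repairmen · capacitated · all-norm latency · makespan

## 1 Introduction

A delivery or emergency service is rarely judged by its mean response time alone. It may have to reach 90% of its clients by a target time, finish by the end of a shift, or treat several districts fairly. A schedule with a good average can fail all of these requirements. We study such objectives in the model of Martin and Salavatipour [22].

The input consists of $k$ vehicles with unit speed and common capacity $Q$, their depots $r_1,\dots,r_k$ (not necessarily distinct), a set $C$ of $n$ clients with demands $w(v)\in\{1,\dots,Q\}$, and a symmetric metric $d$. We take distances to be integers. A client located at a depot can be served at time zero and removed, so we assume $d(r_i,v)\ge1$ throughout.

A *tour* of vehicle $i$ leaves $r_i$, completely serves clients of total demand at most $Q$, and returns to $r_i$. Following [22], a sequence of tours from one depot is a *flower*. We write $v\in F$ if the flower $F$ serves $v$. A *schedule* has one flower per vehicle and serves each client once. The *latency* $L_v$ is the distance travelled by the vehicle serving $v$ before it reaches $v$.

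Let $L_{(m)}$ be the $m$-th smallest latency of a schedule, and let $OPT_m$ be the minimum of $L_{(m)}$ over all schedules. Different values of $m$ may call for different schedules, and $OPT_n$ is the optimal *makespan*. A norm $f$ is *monotone* if $0\le L\le L'$ implies $f(L)\le f(L')$, and *symmetric* if it is invariant under permutations of the coordinates.

We also consider the *multi-depot group orienteering problem* (MD-GOP), the main subroutine of [22]. Given a budget $B$ and non-negative client rewards, we must choose one flower of length at most $B$ per vehicle so as to maximize the reward of the clients served. (In [22] the last tour need not be closed, which changes the budget by a factor of at most two.)

### 1.1 Related Work

Constant-factor algorithms for average latency begin with Blum *et al.* [4], who concatenate tours of geometrically increasing length. Chaudhuri *et al.* [5] obtained a ratio of 3.59 for one uncapacitated vehicle. Multiple depots were handled by Chekuri and Kumar [6], and with ratio 8.497 by Post and Swamy [23]. For capacitated vehicles, Martin and Salavatipour [22] obtained 42.49, and 25.49 for unit demands.

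In each phase, these multi-depot algorithms cover a constant fraction of the clients that could be covered. This suffices for the average. Serving the last client takes $O(\log n)$ repetitions, and we know of no better earlier ratio for the makespan of MD-C$k$TRP. The loss is unavoidable in the general framework of [22], which permits any family of feasible tours that has an approximate orienteering oracle. Such families can encode set cover, which is NP-hard to approximate within $(1-\epsilon)\ln n$ [8].

For one uncapacitated vehicle, Golovin *et al.* [12] gave a simultaneous 16-approximation for all monotone symmetric norms, and Farhadi, Toriello and Tetali [11] improved it to 8. Farhadi *et al.* [10] studied individual $\ell_p$ norms for several uncapacitated vehicles. Without capacities, $OPT_m$ is the bottleneck-stroll bound of [23], which is used algorithmically there for a single depot.

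The uncapacitated multi-depot makespan has a constant-factor approximation through the rooted tree covers of Even *et al.* [9]. Kaul *et al.* [18] extend these to all monotone symmetric norms of the *tree lengths*. Das, Jain and Kumar [7] bound the number of clients in each tree, without reloading. Gørtz *et al.* [13] allow reloading and non-uniform speeds, but only one depot; see also Li [20]. With one depot, the reloading cost of a client can be built into the metric. With several depots, that cost depends on which vehicle serves the client.

### 1.2 Our Results

The following statements concern identical vehicles, as defined above. All algorithms are deterministic, and we have not optimized the constants. For the average latency alone, the ratios of [22] are much smaller.

**Theorem 1** *For MD-C$k$TRP, one can compute in polynomial time a schedule with $L_{(m)}\le 10^6\, OPT_m$ for every $1\le m\le n$. In particular, it is a $10^6$-approximation for all monotone symmetric norms of the latency vector simultaneously.*

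No single schedule can be good for all non-symmetric norms, since any client could be the only one that matters. For these we give a convex relaxation that can be rounded client by client.

**Theorem 2** *Every instance of MD-C$k$TRP has a polytope $\mathcal L\subseteq\mathbb R^C$, over which linear programs can be solved in polynomial time, such that:*

1. *$\mathcal L$ contains the latency vector of every schedule.*
2. *Given a rational $\ell\in\mathcal L$, one can compute in polynomial time a schedule with $L_v\le 2\cdot10^6\,\ell_v$ for every client $v$.*

*Consequently, there is a polynomial-time $4\cdot 10^6$-approximation for minimizing any monotone norm of the latency vector given by a value oracle.*

This includes, for example, the largest average latency over any number of overlapping groups of clients. It also handles individual deadlines: we either certify that they are infeasible or meet all of them within a constant factor.

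Theorem 1 rests on removing the loss in coverage from MD-GOP, for which [22] collects a $(1-1/e-\epsilon)$-fraction of the optimal reward with a constant-factor violation of the budget.

**Theorem 3** *Let $\gamma=120020$. Given an instance of MD-GOP with budget $B$, one can compute in polynomial time flowers of length at most $\gamma B$, one per vehicle, whose reward is at least the optimum for budget $B$.*

Our main technical result concerns fractional routes.

**Definition 1** A *fractional $B$-cover* is a list of weights $x_{iF}\ge0$ on flowers $F$ of vehicle $i$, each of length at most $B$, with $\sum_F x_{iF}\le1$ for every $i$. We write $x_i(v)=\sum_{F\ni v}x_{iF}$. The *coverage* of $v$ is $\sum_i x_i(v)$.

**Theorem 4** *Given a fractional $B$-cover and $\alpha\in(0,1]$, one can compute in polynomial time flowers of length at most $6000B/\alpha$, one per vehicle, that serve every client of coverage at least $\alpha$.*

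One consequence is that a single schedule can match any lottery over schedules, for all clients at once.

**Corollary 1** *Suppose that a random schedule serves each client $v$ by time $t_v$ with probability at least $1/2$. Then some schedule has $L_v\le 10^5\,t_v$ for all $v$.*

Section 2 derives Theorem 3 from Theorem 4, which is proved independently in Section 3. Section 4 proves Theorems 1 and 2 and Corollary 1. Section 5 treats service delays, online arrivals and mixed fleets.

## 2 Group Orienteering with No Loss in Coverage

We use two classical bounds. First, every flower $F$ rooted at $r$ satisfies [16, 1]

$$d(F)\ \ge\ \frac2Q\sum_{v\in F}w(v)\,d(r,v). \tag{1}$$

Second, given a tree $T$ containing $r$ and a set $S$ of its clients, tour partitioning [1] finds in polynomial time a flower rooted at $r$ that serves $S$ and has length at most

$$2d(T)+\frac4Q\sum_{v\in S}w(v)\,d(r,v). \tag{2}$$

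Our relaxation is a bidirected LP, as in [23], with (1) added. The variable $y_{iv}$ indicates that vehicle $i$ serves $v$. The variable $g^i_a$ counts its uses of arc $a$ in the complete digraph on $C\cup\{r_i\}$. Let $K(B)$ be the set of $(y,g)\ge0$ satisfying

$$\begin{aligned}
z_v:=\textstyle\sum_i y_{iv}&\le1 &&\forall v\\
g^i(\delta^{in}(v))&=g^i(\delta^{out}(v)) &&\forall i,v\\
g^i(\delta^{in}(S))&\ge y_{iv} &&\forall i,\ v\in S\subseteq C\\
\textstyle\sum_a d(a)\,g^i_a&\le B &&\forall i\\
\textstyle\frac2Q\sum_v w(v)\,d(r_i,v)\,y_{iv}&\le B &&\forall i\\
y_{iv}&=0 &&\text{whenever } 2d(r_i,v)>B.
\end{aligned}$$

Flowers of length at most $B$ that serve disjoint sets give a point of $K(B)$ in which $z$ indicates the clients served. Minimum cut computations separate over $K(B)$ in polynomial time.

### 2.1 From the LP to a Fractional Cover

We need the arborescence packing theorem of Bang-Jensen, Frank and Jackson [2], in the polynomial-time form of [23, Theorem 3.1]. After scaling, it reads as follows. Let $g\ge0$ be rational arc capacities with inflow at least outflow at every vertex other than $r$. Then one can compute an explicit distribution over arborescences rooted at $r$ in which each arc $a$ appears with probability at most $g_a$, and each vertex $v$ appears with probability $\min\{1,\lambda_v\}$. Here $\lambda_v$ is the value of a minimum $r$–$v$ cut.

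**Lemma 1** *Given a rational point of $K(B)$, one can compute in polynomial time a fractional $2B$-cover in which each client $v$ has coverage $z_v/5$.*

*Proof* Fix a vehicle $i$. The packing theorem gives a random tree $T$ containing $r_i$, with $\mathbb E[d(T)]\le B$ and $\Pr[v\in T]\ge y_{iv}$. Represent the distribution by consecutive intervals of $[0,1)$, and let $T(\omega)$ be the tree at the point $\omega$.

For each client $v$, let $\omega_v\ge 0$ be the least number for which $\{\omega<\omega_v: v\in T(\omega)\}$ has measure $y_{iv}$. Let $S(\omega)$ consist of the clients $v\in T(\omega)$ with $\omega<\omega_v$. The pair $(T,S)$ takes polynomially many values, and $\Pr[v\in S]=y_{iv}$. By (2), we can serve $S$ with a flower of expected length at most $2B+2B=4B$.

Cut this flower into consecutive stretches of length $B$, the last possibly shorter, and assign each client to one stretch containing it. The expected number of stretches is at most 5. Turn each stretch that has clients into a flower by joining its first and last client directly to $r_i$. All clients of $S$ are within $B/2$ of $r_i$, so this flower has length at most $2B$. Its tours are parts of the original tours, so they respect the capacity.

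Give each such flower a weight equal to one fifth of the probability of its outcome. The weights of vehicle $i$ sum to at most 1, and $x_i(v)=y_{iv}/5$. □

### 2.2 Rounding a Solution to MD-GOP

*Proof (Proof of Theorem 3)* Let $\theta_v$ be the rewards. Maximize $\sum_v\theta_vz_v$ over $K(B)$ and apply Lemma 1. Theorem 4, with $\alpha=1/10$, serves every client with $z_v\ge1/2$ by flowers of length at most $120000B$.

In addition, let each vehicle make ten independent draws from its weights in the fractional cover, drawing nothing with the leftover probability. It appends the flowers drawn, which adds at most $20B$. A client with $z_v<1/2$ is missed with probability at most $e^{-2z_v}\le1-z_v$.

Thus every client is served with probability at least $z_v$, and the expected reward is at least the LP value. The probability of missing a client is an explicit product over the draws, so we can fix the draws one at a time by conditional expectations. Finally, we shortcut repeated visits. □

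## 3 Proof of Theorem 4

Rescale distances so that $B=1$, and let $H$ be the set of clients with coverage at least $\alpha$. We may assume $H\neq\emptyset$. By Definition 1 and (1), every vehicle $i$ satisfies

$$x_i(v)>0\ \Rightarrow\ d(r_i,v)\le\tfrac12,\qquad\qquad \sum_v w(v)\,d(r_i,v)\,x_i(v)\le \frac Q2. \tag{3}$$

A *scale* is a number in $\{1,\frac12,\frac14,\dots\}$. As in LP filtering [21], define the *radius* $\rho_v$ of $v\in H$ to be the smallest scale $s$ such that the vehicles with $d(r_i,v)\le s$ give $v$ coverage at least $\alpha/2$. Then

$$\sum_{i:\,d(r_i,v)\le\rho_v}x_i(v)\ge\frac\alpha2,\qquad\qquad \sum_{i:\,d(r_i,v)>\rho_v/2}x_i(v)\ge\frac\alpha2. \tag{4}$$

Let $V_s=\{v\in H:\rho_v\le s\}$, so that $V_1=H$. Let $s_0$ be the largest scale with $V_{s_0}=\emptyset$. We use only the polynomially many scales $s\ge s_0$.

The near vehicles in (4) will pay for travel between clients, and the far vehicles will pay for reloading. If we routed the clients of each radius separately, one fractional flower could be charged once for every radius. Instead, we keep clients of different radii together on common paths and sweep from large scales to small ones. We dissolve a family of paths only when at most half as many paths can hold its clients of small radius.

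An *$s$-piece* is a non-empty set of clients ordered as a path of length at most $4s$. Demands play no role in this definition. An $s$-piece has diameter at most $4s$, and its non-empty subsets are $s$-pieces by shortcutting.

We need two tools. The first combines Bird's cost allocation [3] with the tree splitting of [9].

**Lemma 2** *For each scale $s$, one can compute a partition $\mathcal M_s$ of $V_s$ into $s$-pieces and weights $\pi_s:V_s\to\mathbb R_{\ge0}$ such that:*

*(a) $\pi_s(M)\ge s$ for every $M\in\mathcal M_s$;*

*(b) $\pi_s(Y)\le2s$ for every $Y\subseteq V_s$ that lies on a path of length at most $s$.*

*Proof* To the complete graph on $V_s$, add a root $o$ joined to every client by an edge of length $s$. Take a minimum spanning tree rooted at $o$, and let $\pi_s(v)$ be the length of the edge from $v$ to its parent.

For (b), delete the parent edges of the clients in $Y$. Every component not containing $o$ has its top vertex in $Y$. A path through $Y$ and one edge from $o$ to $Y$ reconnect the graph at cost at most $2s$. By minimality, $\pi_s(Y)\le2s$.

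For (a), repeat the following while clients remain. Choose a lowest client $u$ whose remaining subtree, including $u$, has weight at least $s$. One exists because every child of $o$ has weight $s$. The subtree of each child of $u$ weighs less than $s$. If these subtrees weigh less than $s$ in total, remove them together with $u$. Otherwise, remove some of them of total weight in $[s,2s)$ and keep $u$.

In both cases the removed set has weight at least $s$ and lies on a tree of length less than $2s$ that avoids $o$. Doubling this tree and shortcutting gives an $s$-piece. □

We call the members of $\mathcal M_s$ *reference pieces*. The second tool is a standard consequence of matching theory, a form of the expansion lemma (see [24]). We write $N(\cdot)$ for neighbourhoods.

**Lemma 3** *Given a bipartite graph with sides $\mathcal A$ and $\mathcal M$, one can compute $\mathcal S\subseteq\mathcal A$ such that:*

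*(a) each vertex of $N(\mathcal S)$ can be given two of its neighbours in $\mathcal S$, with no neighbour given twice;*

*(b) each vertex of $\mathcal A\setminus\mathcal S$ can be assigned to a neighbour in $\mathcal M\setminus N(\mathcal S)$, with at most two assigned to any vertex.*

*Proof* Assign as many vertices of $\mathcal A$ as possible to neighbours, with capacity two on $\mathcal M$. Let $\mathcal S$ consist of the unassigned vertices of $\mathcal A$ and those reachable from them by alternating paths. There is no augmenting path, so each vertex of $N(\mathcal S)$ has two vertices assigned to it, and both lie in $\mathcal S$. Every vertex of $\mathcal A\setminus\mathcal S$ is assigned, necessarily outside $N(\mathcal S)$. □

The sweep maintains a family $\mathcal P_s$ of disjoint $s$-pieces whose union contains $V_s$. Each piece in $\mathcal P_s$ has an *anchor* in $\mathcal M_s$ that intersects it, and each reference piece anchors at most two pieces. Initially $\mathcal P_1=\mathcal M_1$, and every piece is its own anchor. We then run the following for $s=\frac12,\frac14,\dots,s_0$.

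> **function** Do-Scale($s$)
> 1. Cut each path in $\mathcal P_{2s}$ at its midpoint into at most two $s$-pieces, its *halves*. Let $\mathcal A_s$ be the family of all halves.
> 2. Join $P\in\mathcal A_s$ to $M\in\mathcal M_s$ if they intersect. Apply Lemma 3 to obtain $\mathcal S_s$, and *retire* the pieces in $\mathcal S_s$.
> 3. For each $M\in N(\mathcal S_s)$, create the *new piece* $M\cap\bigcup\mathcal S_s$ with anchor $M$. Its *parents* are the two retired pieces given to $M$ by Lemma 3(a).
> 4. Anchor the pieces of $\mathcal A_s\setminus\mathcal S_s$ by Lemma 3(b). These and the new pieces form $\mathcal P_s$.
>
> **end function**

When a piece $P$ retires at scale $s$, every client of $P\cap V_s$ moves to a new piece, so the invariants are preserved. The clients of $P\setminus V_s$ leave the sweep. We call them the *cargo* of $P$, and each of them has radius at least $2s$.

Since $\mathcal M_{s_0}$ is empty, all remaining pieces retire at scale $s_0$. Hence every client of $H$ belongs to exactly one cargo.

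### 3.1 Analysis

A piece $P$ retired at scale $s$ has *size* $s$. Vehicle $i$ is *near* $P$ if $d(r_i,P):=\min_{v\in P}d(r_i,v)\le20s$. We will distribute the retired pieces among near vehicles by verifying a Hall condition, as was done for one depot in [13].

Fix any set $U$ of vehicles, and define

$$h(v)=\min\Big\{20,\ \min_{i\notin U}d(r_i,v)\Big\},$$

where an empty minimum is $\infty$. By the triangle inequality, $|h(u)-h(v)|\le d(u,v)$. Define the *band* at scale $s$ by

$$Z_s=\{v\in V_s:\ 2s<h(v)\le28s\},$$

and let $b_s$ be the number of pieces of $\mathcal M_s$ contained in $Z_s$. The next lemma says that the vehicles of $U$ can pay for all the bands together.

**Lemma 4** $\sum_s s\,b_s\le20|U|/\alpha$.

*Proof* If $v\in Z_s$, then $\rho_v\le s<h(v)$, so every vehicle within distance $\rho_v$ of $v$ belongs to $U$. By (4), $\sum_{i\in U}x_i(v)\ge\alpha/2$. With Lemma 2(a), this gives

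$$\sum_s s\,b_s\ \le\ \sum_s\pi_s(Z_s)\ \le\ \frac2\alpha\sum_{i\in U}\sum_F x_{iF}\sum_s\pi_s(Z_s\cap F).$$

It suffices to prove $\sum_s\pi_s(Z_s\cap F)\le10$ for every flower $F$ of length at most 1.

Traverse $F$ at unit speed, so that it serves its clients at times in $[0,1)$. For each scale $s$, divide $[0,1)$ into half-open intervals of length $s$. Mark such an interval if a client of $Z_s$ is served during it. The clients served during one interval lie on a path of length at most $s$. By Lemma 2(b), $\sum_s\pi_s(Z_s\cap F)$ is at most twice the total length of the marked intervals over all scales.

Suppose a point lies in marked intervals of lengths $s'<s$, marked because of $v'\in Z_{s'}$ and $v\in Z_s$. The intervals are nested, so $d(v,v')\le s$, and

$$2s<h(v)\le h(v')+s\le28s'+s.$$

Thus $s<28s'$. As scales are powers of two, each point lies in at most five marked intervals. Their total length is therefore at most 5. □

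**Lemma 5** *The retired pieces that have no near vehicle outside $U$ have total size at most $120|U|/\alpha$.*

*Proof* Call a piece of $\mathcal A_s$ or $\mathcal P_s$ *deep* if $h(v)>20s$ for all its clients $v$. Retirement occurs only at scales $s\le1/2$, so the pieces in the statement are exactly the deep retired pieces. We use the following counts:

- $p_s$, the number of deep pieces in $\mathcal P_s$;
- $a_s$, the number of deep pieces in $\mathcal A_s$;
- $e_s$, the number of deep pieces retired at scale $s$;
- $n_s$, the number of deep new pieces created at scale $s$.

We must bound $\sum_s s\,e_s$. We have $p_1=0$, because $h\le20$. For $s\le1/2$,

$$p_s=a_s-e_s+n_s. \tag{5}$$

First consider a piece $P\in\mathcal P_s$ that is not deep but has a deep half at scale $s/2$. It contains a client with $h\le20s$ and a client with $h>10s$. Its anchor intersects it, so every client of the anchor is within $8s$ of both. Hence the anchor is contained in $Z_s$. There are at most $2b_s$ such pieces $P$, each with at most two halves. Applying this at scale $2s$ gives

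$$a_s\le2p_{2s}+4b_{2s}. \tag{6}$$

Next consider the deep new pieces at scale $s$. At most $e_s/2$ of them have two deep parents, since parents are not shared. Suppose that a deep new piece has a parent that is not deep, and let $M$ be its anchor. As $M$ contains the new piece, $h>16s$ on $M$. As $M$ intersects that parent, $h\le28s$ on $M$. So $M\subseteq Z_s$. Distinct new pieces have distinct anchors, and therefore

$$n_s\le e_s/2+b_s. \tag{7}$$

Substituting (6) and (7) into (5) and multiplying by $s$ yields

$$\tfrac12 s\,e_s\ \le\ (2s)p_{2s}-s\,p_s+2\,(2s)b_{2s}+s\,b_s.$$

Sum over $s=\frac12,\dots,s_0$. The terms in $p$ telescope to $p_1-s_0p_{s_0}\le0$, so $\sum_s s\,e_s\le6\sum_s s\,b_s$. Lemma 4 completes the proof. □

### 3.2 Building the Tours

We use the rounding theorem of Lenstra, Shmoys and Tardos [19]. Suppose that jobs are fractionally assigned to unrelated machines with load at most $\Lambda$ on each machine, using only job–machine pairs of cost at most $c_{\max}$. Then one can find in polynomial time an integral assignment with loads at most $\Lambda+c_{\max}$.

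*Proof (Proof of Theorem 4)* For any family of retired pieces, apply Lemma 5 to the set $U$ of vehicles near at least one of them. The family has total size at most $120|U|/\alpha$. By the max-flow min-cut theorem, we can compute a fractional assignment of all retired pieces to near vehicles in which each vehicle receives total size at most $120/\alpha$.

Divide each cargo into *batches*: start from single clients, and merge two batches while both have demand at most $Q/2$. Every batch then has demand at most $Q$. Call a batch *heavy* if its demand exceeds $Q/2$, and *light* otherwise. Each cargo has at most one light batch.

Let $W$ be a batch from a piece $P$ retired at scale $s$. Vehicle $i$ can serve $W$ with one tour of length at most

$$c_{iW}=2d(r_i,P)+8s.$$

It travels to the closest client of $P$, follows the doubled path and returns, shortcutting the clients outside $W$. We treat the batches as jobs with these costs.

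A light batch follows the fractional assignment of its piece. On the pairs used, $c_{iW}\le48s\le24$. The light batches therefore put load at most $48\cdot120/\alpha=5760/\alpha$ on each vehicle.

For a heavy batch $W$, put

$$\xi_{iW}=\frac4{\alpha Q}\sum_{v\in W:\ d(r_i,v)>s}w(v)\,x_i(v).$$

Every $v\in W$ has $\rho_v\ge2s$. The second inequality of (4) thus gives

$$\sum_i\xi_{iW}\ \ge\ \frac4{\alpha Q}\cdot\frac\alpha2\cdot w(W)\ \ge\ 1.$$

For each client $v$ in the sum defining $\xi_{iW}$, we have $c_{iW}\le2d(r_i,v)+8s\le10\,d(r_i,v)$. By (3), $c_{iW}\le5$ whenever $\xi_{iW}>0$. Since the batches are disjoint, (3) also gives

$$\sum_{W\text{ heavy}}\xi_{iW}\,c_{iW}\ \le\ \frac{40}{\alpha Q}\sum_v w(v)\,d(r_i,v)\,x_i(v)\ \le\ \frac{20}\alpha .$$

Scale the values $\xi_{iW}$ down so that they sum to one for each $W$.

All batches are now fractionally assigned, with $\Lambda=5780/\alpha$ and $c_{\max}=24$. After rounding, each vehicle concatenates its tours into a flower of length at most $5780/\alpha+24\le6000/\alpha$. □

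## 4 Schedules and Proofs of Thms. 1 and 2

If a schedule serves exactly the set $S$ by time $t$, then $S$ can be served by flowers of length at most $2t$: send each vehicle home after its last client in $S$. We call this *truncation at time $t$*.

Let $\Delta$ be the largest distance, and let $J$ be the least integer with $2^J\ge4n\Delta$. A vehicle traverses at most two edges per client, so all latencies lie in $[1,2^{J-1}]$.

We build schedules by the doubling method of [4]. In phase $j=0,\dots,J$, each vehicle follows a flower of length at most $\gamma2^j$, skipping the clients assigned to earlier phases. A client that appears in phase $j$ then has latency less than $\gamma2^{j+1}$.

*Proof (Proof of Theorem 1)* In phase $j$, use Theorem 3 with budget $2^j$ and unit rewards on all of $C$. Phase $J$ contains every client.

Fix $m$, and let $j$ be the least integer with $2^j\ge2\,OPT_m$. Then $j\le J$ and $2^j<4\,OPT_m$. By truncation, flowers of length at most $2^j$ can serve $m$ clients, so at least $m$ clients appear in phase $j$. Hence

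$$L_{(m)}<\gamma2^{j+1}<8\gamma\,OPT_m<10^6\,OPT_m.$$

Our sorted latency vector is thus coordinatewise at most $10^6$ times that of any schedule. The statement about monotone symmetric norms follows. □

*Proof (Proof of Theorem 2)* Let $\mathcal L$ be the set of $\ell\in[1,2^J]^C$ for which there are points $(y^j,g^j)\in K(2^j)$, $0\le j\le J$, whose values $z^j_v=\sum_iy^j_{iv}$ satisfy

$$z^J_v=1,\qquad \ell_v\ge2^{j-1}(1-z^j_v)\qquad\text{for all } v,j.$$

This is a bounded projection of a polyhedron with a polynomial-time separation oracle. Truncating a schedule at the times $2^{j-1}$ shows that its latency vector lies in $\mathcal L$.

Given $\ell\in\mathcal L$, find the corresponding points by linear programming. In phase $j$, use Lemma 1 and Theorem 4, with $\alpha=1/10$, to serve all clients with $z^j_v\ge1/2$ by flowers of length at most $\gamma2^j$. For a client $v$, let $j$ be the first index with $z^j_v\ge1/2$. The last constraint of $K(1)$ forces $z^0_v=0$, so $j\ge1$. Then

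$$\ell_v\ge2^{j-2}(1-z_v^{j-1})\ge2^{j-3},\qquad\text{and so}\qquad L_v<\gamma2^{j+1}\le16\gamma\,\ell_v<2\cdot10^6\,\ell_v.$$

Finally, let $f$ be a monotone norm. It is convex and satisfies $|f(\ell)-f(\ell')|\le f(\mathbf 1)\|\ell-\ell'\|_\infty$. The polytope $\mathcal L$ contains the cube $[2^{J-1},2^J]^C$. The ellipsoid method [14] therefore finds, in polynomial time, a point $\ell\in\mathcal L$ with $f(\ell)\le\min_{\mathcal L}f+f(\mathbf 1)$. Every latency vector lies in $\mathcal L$ and is at least $\mathbf 1$, so $f(\ell)$ is at most twice the optimum. Rounding $\ell$ gives the stated ratio. □

*Proof (Proof of Corollary 1)* Truncating the random schedule at time $2^{j-1}$ gives a fractional $2^j$-cover. Every client with $t_v\le2^{j-1}$ has coverage at least $1/2$, so Theorem 4 serves these clients by flowers of length at most $12000\cdot2^j$. Use these flowers as phase $j$, continuing until all clients have appeared. Client $v$ appears in a phase with $2^j<4t_v$, and hence $L_v<96000\,t_v$. □

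## 5 Extensions

**Service delays.** Suppose that serving $v$ takes time $\delta(v)$, which counts towards its own latency. As in [22], set $\delta(r_i)=0$ and use the metric $d'(u,v)=d(u,v)+(\delta(u)+\delta(v))/2$ for $u\ne v$. If $L'$ is the latency vector in $d'$, then $L_v=L'_v+\delta(v)/2$ and $L'_v\ge\delta(v)/2$. So $L'\le L\le2L'$, and the approximation ratios of Theorems 1 and 2 at most double.

**Online arrivals.** Suppose that each client becomes known at its release time, and that a tour serving it may not leave the depot earlier. We keep the assumption $d(r_i,v)\ge1$.

When latency is measured from time zero, Theorem 1 holds online against the offline optimum. Start phase $j$ at time $\gamma2^j$, and apply Theorem 3 to all clients released so far. The clients that an offline schedule serves by time $2^{j-1}$ have been released by then, so the proof is unchanged.

We can also measure each client's *response time* from its release. Guo *et al.* [15] studied the maximum response time for one depot, using faster vehicles. Theorem 3, combined with the batching rule analysed in [17], handles any number of depots.

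**Corollary 2** *With identical vehicles of speed $6\gamma$, an online algorithm that uses polynomial time per decision has maximum response time no larger than the offline optimum $\Phi$ for unit speed.*

*Proof* Whenever no round is in progress and a client is waiting, start a round that serves all waiting clients. Find the least integer $B$ for which $K(B)$ has a point with $z=\mathbf 1$ on these clients, and round it as in Theorem 3.

The clients of a round were released within a window of length $D$, where $D$ is the duration of the previous round, or zero after an idle period. The optimum serves them on tours that start after the window opens, and at most $\Phi$ after it closes. Hence $B\le2(D+\Phi)$, and the round lasts at most $\gamma B/(6\gamma)\le(D+\Phi)/3$. By induction, every round lasts at most $\Phi/2$. No client waits for more than two rounds. □

**Mixed fleets.** Suppose that the vehicles have $\tau$ distinct (speed, capacity) pairs, and measure flowers by travel time. A client with coverage $\alpha$ receives at least $\alpha/\tau$ from one type. Applying Theorem 4 to each type separately gives the bound $6000\tau B/\alpha$.

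Lemma 1 treats one vehicle at a time, and remains valid once we set $y_{iv}=0$ for demands that exceed the capacity of vehicle $i$. So Theorems 1–3 and Corollary 1 hold with factors $O(\tau)$. For Corollary 1, this dependence is tight.

**Lemma 6** *For every $\tau\ge2$, there is an uncapacitated instance with $\tau$ speeds in which a random schedule serves each client by time 1 with probability more than $1/2$, but every schedule has makespan at least $\tau/4$.*

*Proof* The clients are the leaves of a complete $\tau$-ary tree of height $\tau$. The edges from a node of height $j$ to its children have length $\lambda_j=(2\tau)^j$. By induction, the subtree below such a child has total length at most $\lambda_j$. Place a vehicle of speed $4\lambda_j$ at every node of height $j\ge1$.

In one time unit, each vehicle can serve all leaves below one of its children. Let the vehicles choose children independently and uniformly, and serve the remaining clients afterwards. Each leaf is served by time 1 with probability at least $1-(1-1/\tau)^\tau>1/2$.

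Before time $\tau/4$, a vehicle of height $j$ travels less than $\tau\lambda_j$. It cannot reach its parent, and it fails to reach at least one of its children. Descend from the root, always moving to such a child. We arrive at a leaf that no vehicle has served. □

## 6 Concluding Remarks

For identical capacitated vehicles at arbitrary depots, the achievable latency vectors are described, up to a constant factor in every coordinate, by a tractable polytope. Moreover, one schedule is approximately optimal at every percentile. Both results pass through Theorem 4, so a smaller constant there would improve both.

The main case left open is that of equal speeds and arbitrarily many different capacities. The average latency has a constant-factor approximation in that setting [22], whereas our bound grows with the number of capacities. Lemma 6 relies on different speeds and does not rule out a constant factor there.
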